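# Multiplicity of Generalized Nash Equilibria under the Aubin Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generalized Nash equilibrium problems (GNEPs) with inequality constraints, the Aubin property of the mapping of Lagrangian equilibria forces local uniqueness. We determine how far this fails when the multipliers are dropped from the solution. We consider canonically perturbed GNEPs with $C^2$ data, in which each player satisfies the Mangasarian–Fromovitz condition and the mapping of stationary strategy vectors has the Aubin property. Call a player *critical* if the Jacobian of its active constraints has rank at least three in its own variables, and the rivals' variables raise this rank by at least two. Suppose that the critical players have total own rank at most $\rho$ and at most $\ell$ active constraints. For fixed $\rho\ge3$, the largest number of equilibria into which the reference equilibrium can split is
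$$\Theta\big(\ell^{\lfloor(\rho-1)/2\rfloor}\big).$$
For $\rho=3$ it is exactly $\lfloor(\ell-1)/2\rfloor$, and without critical players it is one. The lower bounds come from convex two-player games with linear constraints. The smallest example has five variables and five constraints, and neither number can be reduced.

**Key words:** generalized Nash equilibrium problems, Aubin property, nonunique multipliers, topological degree, cyclic polytopes.

**AMS subject classification:** 90C31, 90C33, 49J53, 91A10

## 1 Introduction

In a generalized Nash equilibrium problem, both the cost and the feasible set of a player may depend on the decisions of the others; see the survey [6]. There are $N$ players, player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$, and $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ collects all decisions. Under the canonical perturbation $p=(v,u)\in\mathbb R^n\times\mathbb R^m$, player $\nu$ solves
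$$
\min_{x^\nu}\ \theta_\nu(x)-\langle v^\nu,x^\nu\rangle\quad\text{s.t.}\quad g^\nu(x)\le u^\nu. \tag{1.1}
$$
Put $g=(g^1;\ldots;g^N)$ and
$$
F(x)=\big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N,\qquad A(x)=\mathcal Jg(x),\qquad B(x)=\operatorname{diag}\big(\mathcal J_{x^\nu}g^\nu(x)^T\big)_{\nu=1}^N .
$$
The Lagrangian generalized Nash equilibria of Rockafellar [21] form the set
$$
S_{\rm Lag}(p)=\{(x,y):F(x)+B(x)y=v,\ \ 0\le y\perp u-g(x)\ge0\}.
$$
Our subject is its projection onto the strategies,
$$
S(p)=\{x:(x,y)\in S_{\rm Lag}(p)\text{ for some }y\}.
$$
We move the reference point to the origin, delete the inactive constraints, and assume throughout:

**(A)** The functions $\theta_\nu,g^\nu$ are $C^2$ near $0$, $0\in S(0)$, and $g(0)=0$. Moreover, $B(0)y=0$ and $y\ge0$ imply $y=0$.

The last requirement is the Mangasarian–Fromovitz constraint qualification (MFCQ) for each player. If each problem (1.1) is convex in $x^\nu$, then $S(p)$ is, near the reference point, the set of generalized Nash equilibria. With $\mathbf B$ the unit ball, the *multiplicity* of the reference equilibrium is
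$$
\mu=\lim_{\varepsilon\downarrow0}\ \sup_{\|p\|<\varepsilon}\ \#\big(S(p)\cap\varepsilon\mathbf B\big).
$$

For primal–dual solutions, Lipschitz stability and uniqueness go together. Robinson (1980) [20] introduced strong regularity. Dontchev and Rockafellar (1996) [5] proved that it is equivalent to the Aubin property for variational inequalities over polyhedral sets. Chen et al. (2025) [1, 2] obtained the equivalence at local minimizers of second-order cone and semidefinite programs. Ma and Sun [16] extended it to generalized equations over $C^2$-cone reducible sets, and gave a two-valued counterexample over a set outside that class.

In optimization, the Aubin property of the primal–dual mapping forces unique multipliers [12]. Stability of the primal solution alone is less demanding, and was studied by Kojima (1980) [13] and by Klatte and Kummer (2005) [11]. Lu and Robinson (2008) [15] gave conditions for unique Lipschitz solvability of variational inequalities over polyhedra with moving right-hand sides.

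For games, Diao et al. [4] characterized the stability of $S_{\rm Lag}$ in classical Nash problems, and Tang and Zhang (2026) [23] did so for GNEPs. Gfrerer and Outrata [8] gave sufficient conditions for the Aubin property of quasi-variational inequalities with nondegenerate constraints. Tang and Zhang ask how stability passes from $S_{\rm Lag}$ to the equilibria themselves. They also ask whether the equivalence of the Aubin property and strong regularity extends to GNEPs.

We show that for $S$ the Aubin property does not imply uniqueness, even in convex games with linear constraints, and we find the sharp extent of the failure. Let
$$
\rho_\nu=\operatorname{rank}\mathcal J_{x^\nu}g^\nu(0),\qquad \kappa_\nu=\operatorname{rank}\mathcal Jg^\nu(0)-\rho_\nu .
$$
Player $\nu$ is *critical* if $\rho_\nu\ge3$ and $\kappa_\nu\ge2$. Consider all games that satisfy (A), for which $S$ has the Aubin property, and whose critical players have $\sum\rho_\nu\le\rho$ and at most $\ell$ constraints in total. Let $M(\rho,\ell)$ be the supremum of $\mu$ over these games. For $\ell\ge\rho\ge3$ and $r=\lfloor(\rho-1)/2\rfloor$, we prove
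$$
\binom{\lfloor(\ell-1)/2\rfloor}{r}\le M(\rho,\ell)\le2^{\rho+1}\binom{\ell}{r},\qquad M(3,\ell)=\Big\lfloor\frac{\ell-1}{2}\Big\rfloor. \tag{1.2}
$$
We know of no earlier upper or lower bound of this kind.

Several ideas are borrowed. The use of discrete open maps follows [16]. The linearization is in the spirit of Ralph and Dempe [18]. The analysis in codimension two is the branching number argument of Kuhn and Löwen [14] and Scholtes [22]. Fans that cover space several times are the multi-fans of Hattori and Masuda [9]. Von Stengel [25] used cyclic polytopes to construct bimatrix games with many equilibria.

Section 2 identifies $\mu$ with the degree of a piecewise linear map. Section 3 bounds this degree from above, Section 4 constructs games that match the bounds, and Section 5 lists what remains open.

## 2 Stability of the equilibrium mapping

**Definition 2.1.** The mapping $S$ has the *Aubin property* at $0$ for $0$ if, for some $\lambda,\varepsilon>0$,
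$$
S(p)\cap\varepsilon\mathbf B\subset S(p')+\lambda\|p-p'\|\mathbf B\qquad\text{whenever }\|p\|,\|p'\|\le\varepsilon .
$$
It is *isolated calm* there if such an inclusion holds with $p'=0$ and with $\{0\}$ in place of $S(p')$.

Let $d=n+m$ and $G(x,y)=\mathcal J_x[F(x)+B(x)y]$. At the reference point we write $A=A(0)$, $B=B(0)$, $G(y)=G(0,y)$ and $c=-F(0)$. An index set as a subscript selects rows of $A$ and columns of $B$. By MFCQ,
$$
\|y\|\le C\|B(x)y\|\qquad\text{for }y\ge0\text{ and }x\text{ near }0. \tag{2.1}
$$
Hence $\Lambda=\{y\ge0:By=c\}$ is a polytope. Put $\Lambda_J=\{y\in\Lambda:\operatorname{supp}y\subset J\}$.

Let $\mathcal I$ be the family of sets $I$ such that $B_I$ has independent columns and $\Lambda_I\ne\emptyset$. For such a set, $\Lambda_I$ is a single point $y^I$. Finally, let
$$
M_I(x,y)=\begin{pmatrix}G(x,y)&B_I(x)\\-A_I(x)&0\end{pmatrix},\qquad M_I=M_I(0,y^I).
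$$

**Remark 2.1.** Equality constraints are also covered. Under MFCQ for the mixed system, the multipliers near the reference point have norm less than some $\gamma$. Replace each $g_i(x)=u_i$ by $g_i(x)\le u_i$, and subtract $\gamma g_i$ from the cost of its owner. The corresponding multipliers are shifted by $\gamma$ and become positive, so $S$ is locally unchanged.

### 2.1 Preliminaries

The first lemma is the theorem of Chernavskii [3] and Väisälä [24], in the form found in [19, Section I.4].

**Lemma 2.1.** *Let $f$ be a continuous open map from a domain in $\mathbb R^d$ to $\mathbb R^d$, with discrete fibers. Then its local degrees are all nonzero and of one sign. The set where $f$ is not a local homeomorphism has an image with empty interior.*

The second lemma is also standard; compare [22].

**Lemma 2.2.** *Let $\mathbb R^d$ be covered by finitely many $d$-dimensional convex polyhedral cones, called cells, with disjoint interiors. Let $f:\mathbb R^d\to\mathbb R^d$ be continuous and linear on each cell, with determinants nonzero and of one sign. Then:*

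(a) *$\|z\|\le\lambda\|f(z)\|$ for some $\lambda$, the map $f$ is open and onto, and $f^{-1}$ is Lipschitz in the Hausdorff metric.*

(b) *Every point has at most $|\deg f|$ preimages. Equality holds if all its preimages are interior to cells, which is the case outside finitely many hyperplanes.*

**Proof.** Let $\lambda$ bound the norms of the inverses of the linear pieces. This gives the inequality in (a), so $f$ is proper with finite fibers. The equality in (b) is the formula for the degree at a regular value.

Every $z$ is a limit of points whose images avoid the exceptional hyperplanes. Hence the local degree at $z$ is nonzero and has the common sign. It follows that $f$ is open and onto, and that (b) holds.

If $p'$ is close to $p$, openness and properness show that each point of either fiber shares a cell with a point of the other. The Hausdorff distance between the fibers is then at most $\lambda\|p-p'\|$. This pointwise estimate extends along segments. $\square$

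We now parametrize the graph of $S$ without using multipliers.

**Lemma 2.3.** *For $x$ near $0$ and $q\in\mathbb R^m$, there is exactly one $p=(v,u)$ with*
$$
x\in S(p),\qquad q=u-g(x)-B(x)^Tv .
$$
*The map $\Phi(x,q)=p$ is continuous, and $\Phi(0)=0$.*

**Proof.** The two conditions say that $v=F(x)+B(x)y$ for some $y$ with $0\le y\perp q+B(x)^Tv\ge0$. This means that $y$ solves
$$
\min_{y\ge0}\ \tfrac12\|F(x)+B(x)y\|^2+q^Ty .
$$
By (2.1), this convex program is coercive, locally uniformly in $(x,q)$. All its minimizers give the same $v$, and limits of minimizers are minimizers. $\square$

Thus, near the origin, $(x,q)\mapsto x$ is a bijection from $\Phi^{-1}(p)$ onto $S(p)$.

### 2.2 Linearization under the Aubin property

**Proposition 2.1.** *Suppose that $S$ has the Aubin property at $0$ for $0$. Then $\Phi$ is open with discrete fibers near $0$, and the following conditions hold.*

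**(C1)** *The determinants $\det M_I$, $I\in\mathcal I$, are nonzero and of one sign.*

**(C2)** *$\operatorname{range}\big(G(y)-G(y')\big)\subset\operatorname{range}B_J$ for all $J$ and all $y,y'\in\Lambda_J$.*

**Proof.** Call $(x,y,I)$ *basic* if $y\ge0$, $\operatorname{supp}y\subset I$, the columns of $B_I(x)$ are independent, and $\|x\|+\|F(x)+B(x)y\|<\varepsilon$. The number $\varepsilon>0$ will be reduced as needed.

*Step 1: a uniform estimate.* We claim that every basic triple satisfies
$$
\|h\|\le\lambda\big(\|G(x,y)h+B_I(x)\eta\|+\|A_I(x)h\|\big)\qquad\text{for all }h,\eta. \tag{2.2}
$$
Suppose first that $y_I>0$. Choose a small $s$ with $s_I=0$ and $s_{I^c}>0$, and put $p=(F(x)+B(x)y,\ g(x)+s)$. Near $(p,x)$, the graph of $S$ is described by
$$
F(x')+B_I(x')y'_I=v',\qquad g_I(x')=u'_I ,
$$
where $y'_I=B_I(x')^+(v'-F(x'))$ is a $C^1$ function of $(x',v')$.

Apply the Aubin property along an arbitrary direction $(\dot v,\dot u_I)$, and take a cluster point of the difference quotients. This gives $(h,\eta)$ with
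$$
G(x,y)h+B_I(x)\eta=\dot v,\qquad A_I(x)h=\dot u_I,\qquad \|h\|\le\lambda\|(\dot v,\dot u_I)\| .
$$
So this square system is invertible, and (2.2) holds. The estimate extends to $y_I\ge0$ by continuity. In particular, $M_I(x,y)$ is nonsingular for every basic triple.

*Step 2: openness and discreteness.* Openness follows from the Aubin property, since $q$ is a continuous function of $(x,p)$.

By Carathéodory's theorem, each small $x\in S(p)$, with $p$ small, belongs to a basic triple with $g_I(x)=u_I$. Let $(x,y,I)$ and $(x',y',I)$ be two such triples for the same $p$, with $\|y-y'\|\le\delta$. Then
$$
\begin{aligned}
0&=\big[F(x')+B(x')y'-F(x)-B(x)y'\big]+B_I(x)(y'-y)_I,\\
0&=g_I(x')-g_I(x).
\end{aligned}
$$
For small $\varepsilon$ and $\delta$, the bracket differs from $G(x,y)(x'-x)$ by at most $\|x'-x\|/(3\lambda)$. The same bound holds for the difference between $g_I(x')-g_I(x)$ and $A_I(x)(x'-x)$. Now (2.2) gives $x=x'$. The multipliers are bounded by (2.1), so the fibers are finite.

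*Step 3: orientation.* Near a point as in Step 1, use the coordinates $(x,y_I,s_{I^c})$. The Jacobian determinant of $(x,q)$ in these coordinates is $(-1)^{|I|}\det\big(B_I(x)^TB_I(x)\big)$. That of $(v,u)$ is $(-1)^{|I|}\det M_I(x,y)$. Hence $\Phi$ is $C^1$ there, with
$$
\det\mathcal J\Phi=\frac{\det M_I(x,y)}{\det\big(B_I(x)^TB_I(x)\big)}. \tag{2.3}
$$
By Lemma 2.1 and continuity, $\det M_I(x,y)$ has the same sign for all basic triples. Taking $x=0$ gives (C1).

*Step 4: proof of (C2).* The function $G(\cdot)$ is affine, and the edges of $\Lambda_J$ span its direction space. It therefore suffices to treat one edge. Let $y$ be a relative interior point of the edge and $K=\operatorname{supp}y$. Then $\ker B_K=\mathbb R\xi$, and we may normalize $\xi_j=1$ for some $j$.

Suppose that for some $h$ the vector
$$
w=\big(G(y+\xi)-G(y)\big)h=\lim_{t\to0}B(th)\xi/t
$$
is not in $\operatorname{range}B_K$. Replace column $j$ of $B_K(th)$ by $B(th)\xi/t$. The resulting matrix $\widetilde B_t$ tends to a matrix $\widetilde B_0$ with independent columns. Thus $(th,y,K)$ is basic for small $t\ne0$, and
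$$
\det M_K(th,y)=t\det\begin{pmatrix}G(th,y)&\widetilde B_t\\-A_K(th)&0\end{pmatrix}.
$$
Estimate (2.2) holds with $\widetilde B_t$ in place of $B_K(th)$, and persists at $t=0$. So the last determinant has a nonzero limit. Then $\det M_K(th,y)$ changes sign with $t$, contrary to Step 3. $\square$

For $J$ with $\Lambda_J\neq\emptyset$, put $C_J=\operatorname{cone}B_J+\mathbb Rc$, where $\operatorname{cone}B_J$ is generated by the columns. For every $y\in\Lambda_J$,
$$
C_J=\{B\eta:\operatorname{supp}\eta\subset J,\ \ \eta_i\ge0\text{ whenever }y_i=0\}. \tag{2.4}
$$
Under (C2), the set $G(y)h+C_J$ does not depend on $y\in\Lambda_J$. To compare $y$ with $y'$, apply (C2) to $\operatorname{supp}(y+y')$, and apply (2.4) at $(y+y')/2$. We may therefore define
$$
T_J=\{(h,v,s):v\in G(y)h+C_J,\ s\ge0,\ s_J=0\},\qquad T=\bigcup_JT_J .
$$
The *linearized equilibrium mapping* is
$$
L(v,u)=\{h:(h,v,u-Ah)\in T\}.
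$$

**Proposition 2.2.** *Assume (C2). Then $\chi(h,v,s)=(h,s-B^Tv)$ is a bijection from $T$ onto $\mathbb R^d$. The map defined by*
$$
\Psi\big(\chi(h,v,s)\big)=(v,Ah+s)
$$
*is continuous and satisfies $\Phi(z)=\Psi(z)+o(\|z\|)$. The cones $\chi T_I$, $I\in\mathcal I$, cover $\mathbb R^d$ and have disjoint interiors. On $\chi T_I$, the map $\Psi$ is linear with determinant $\det M_I/\det(B_I^TB_I)$.*

**Proof.** *Injectivity.* Let $(h,v,s)$ and $(h,v',s')$ lie in $T$, with $s-s'=B^T(v-v')$. They lie in $T_J$ and $T_{J'}$, where $J$ and $J'$ are the zero sets of $s$ and $s'$. For $y\in\Lambda_J$ and $y'\in\Lambda_{J'}$,
$$
0=(s-s')^T(y-y')=-s^Ty'-s'^Ty .
$$
Hence $y\in\Lambda_{J'}$. Using this $y$ for both points, write $v=G(y)h+B\eta$ and $v'=G(y)h+B\eta'$ as in (2.4). Then
$$
\|v-v'\|^2=(s-s')^T(\eta-\eta')=-s^T\eta'-s'^T\eta\le0 .
$$

*Surjectivity and approximation.* Let $t_k\downarrow0$ and $(x_k,q_k)/t_k\to(h,q)$. Write $\Phi(x_k,q_k)=(v_k,g(x_k)+s_k)$, with multiplier $y_k$. Pass to a subsequence on which the zero set $J$ of $s_k$ is constant. Since $v_k\to0$ and $y_k$ is bounded, $\Lambda_J\neq\emptyset$.

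Hoffman's error bound for linear systems [10] gives $\tilde y_k\in\Lambda_J$ with
$$
\|y_k-\tilde y_k\|=O(\|By_k-c\|)=O(\|v_k\|+t_k).
$$
Put $\tilde v_k=F(x_k)+B(x_k)\tilde y_k=G(\tilde y_k)x_k+o(t_k)$. By complementarity,
$$
0=s_k^T(y_k-\tilde y_k)=q_k^T(y_k-\tilde y_k)+v_k^T(v_k-\tilde v_k).
$$
Therefore $\|v_k\|^2=O\big(t_k(\|v_k\|+t_k)\big)$, and so $v_k=O(t_k)$.

Along a further subsequence, $v_k/t_k\to v$, $\tilde y_k\to y$ and $s_k/t_k\to s=q+B^Tv$. Moreover,
$$
(v_k-\tilde v_k)/t_k=(By_k-c)/t_k+o(1),\qquad By_k-c\in C_J .
$$
Hence $(h,v,s)\in T_J$. This shows that $\chi$ is onto. By injectivity, the whole sequence $\Phi(x_k,q_k)/t_k$ tends to $\Psi(h,q)$.

*The cells.* Each $T_J$ is a convex polyhedral cone on which $\chi$ is linear and injective. So $\Psi$ is linear on each closed cone $\chi T_J$, and is continuous. The expansion of $\Phi$ follows.

Since $\dim T_J=d-|J|+\operatorname{rank}B_J$, the full-dimensional cones are those with $J\in\mathcal I$, and these suffice to cover $\mathbb R^d$. In the interior of $\chi T_I$, the zero set of $s$ is exactly $I$, so the interiors are disjoint. The determinant is computed as in (2.3). $\square$

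We call $\chi T_I$ the *cell $I$*. The map $(h,q)\mapsto h$ is a bijection from $\Psi^{-1}(p)$ onto $L(p)$.

**Theorem 2.1.** *Assume (A), and let $S$ have the Aubin property at $0$ for $0$. Then $S$ is isolated calm there, and $\mu=|\deg\Psi|$. If $\mu=1$, then $S$ has a Lipschitz continuous single-valued localization. If $\mu>1$, no continuous selection of $S$ on a neighborhood of $0$ takes the value $0$ at $0$.*

**Proof.** By Propositions 2.1 and 2.2, Lemma 2.2 applies to $\Psi$. On a small ball we have $\|\Phi-\Psi\|\le\frac12\|\Psi\|$. Hence $\|z\|\le2\lambda\|\Phi(z)\|$ on that ball, which gives isolated calmness. By homotopy, the degree of $\Phi$ on the ball equals $\deg\Psi$ at every small $p$.

By Lemma 2.1, each small $p$ has at most $|\deg\Psi|$ preimages in the ball, with equality for a dense set of $p$. Thus $\mu=|\deg\Psi|$. If $\mu=1$, the localization is single-valued, and the Aubin property makes it Lipschitz.

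A continuous selection through the origin lifts to a continuous right inverse of $\Phi$. By invariance of domain, its image is a neighborhood of $0$. On that image $\Phi$ is injective, so $\mu=1$. $\square$

## 3 Upper bounds on the multiplicity

If $\Lambda_J\neq\emptyset$, deleting the constraints outside $J$ gives the *subgame $J$*. It inherits (A), (C1) and (C2).

Among vectors supported on the constraints of player $\nu$, the kernel of $A^T$ is a subspace of the kernel of $B$, of codimension $\kappa_\nu$. So neither $\rho_\nu$ nor $\kappa_\nu$ increases in a subgame. A critical player has at least $\rho_\nu+\kappa_\nu\ge5$ constraints.

### 3.1 Games without critical players

**Proposition 3.1.** *Assume (C1) and (C2). If no player is critical, then $\Psi$ is injective.*

**Proof.** On the cell $I$ use the linear coordinates $(h,\eta_I,s_{I^c})$, where $v=G(y^I)h+B_I\eta_I$. The cell is defined by the inequalities $s_j\ge0$ for $j\notin I$, and $\eta_i\ge0$ for $i\in I$ with $y^I_i=0$. Let $\mathcal H$ be the finite family of all the bounding hyperplanes of all cells.

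Fix $z=\chi(h,v,s)$, and let $V$ be the intersection of the members of $\mathcal H$ through $z$. We first prove that $\Psi$ is locally injective at $z$ when $\operatorname{codim}V\le2$.

The linear pieces $\Psi_I$ of the cells containing $z$ agree on $V$. They induce a piecewise linear map
$$
\psi:\mathbb R^d/V\to\mathbb R^d/\Psi_IV
$$
whose determinants have one sign, and it suffices to show that $\psi$ is injective. This is clear if $\operatorname{codim}V\le1$.

Suppose that $\operatorname{codim}V=2$ and $\psi$ is not injective. The cells containing $z$ give convex sectors whose images have total angle at least $4\pi$. Four sectors with disjoint interiors cannot all be half-planes. Hence **at least five cells contain $z$**.

Let $J$ be the zero set of $s$. For a cell $I$ containing $z$, let $\eta^I$ be the $\eta$-coordinate of $z$, extended by zero, and put
$$
D_I=\operatorname{supp}y^I\cup\operatorname{supp}\eta^I\subset I\subset J .
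$$
The hyperplanes $s_j=0$ for $j\in J\setminus I$, and $\eta_i=0$ for $i\in I\setminus D_I$, are independent and contain $V$. Thus $|J\setminus D_I|\le2$, and consequently $\dim\ker B_J\le2$.

*Case 1: $\ker B_J=\{0\}$.* The vectors $y^I$ and $\eta^I$ do not depend on $I$. At most four sets lie between their common $D_I$ and $J$, a contradiction.

*Case 2: $\ker B_J=\mathbb R\xi$.* Each $I$ omits an index at which $\xi$ is nonzero. Suppose that $I$ omits $i$, that $I'$ omits $i'$, and that $\xi_i\xi_{i'}>0$. Then $y^I-y^{I'}$ is a multiple of $\xi$ which is nonpositive at $i$ and nonnegative at $i'$, so it vanishes. The same argument now applies to $\eta^I-\eta^{I'}$. Hence at most two different sets $D_I$ occur.

A set $D$ with $|J\setminus D|=1$ accounts for one cell, and a set with $|J\setminus D|=2$ for at most three. Five cells therefore require two sets $D\ne D'$ with $|J\setminus D|=|J\setminus D'|=2$. Describing $V$ through each of them gives
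$$
B_J^T\operatorname{range}B_D=\{q_J:(0,q)\in V\}=B_J^T\operatorname{range}B_{D'} .
$$
Since $B_J^T$ is injective on $\operatorname{range}B_J$, the matrices $B_D$ and $B_{D'}$ have the same range. No independent set containing $D$ can then contain an index of $D'\setminus D$. So $D$ accounts for at most two cells, and so does $D'$. This is again a contradiction.

*Case 3: $\dim\ker B_J=2$.* Each cell containing $z$ has $I=D_I=J\setminus\{i,j\}$ for some $i,j$. Its sector is spanned by $\beta_i$ and $\beta_j$, where $\beta_i$ is the class of $(0,e_i)$ in $\mathbb R^d/V$. The functionals $(h,q)\mapsto\xi^Tq$, for $\xi\in\ker B_J$, vanish on $V$ and form the dual of $\mathbb R^d/V$. The value of such a functional at $\beta_i$ is $\xi_i$.

Since $B$ is block diagonal, $\ker B_J$ is a direct sum over the players. If two players contributed, all $\beta_i$ would lie on two lines, leaving at most four sectors. So the kernel belongs to a single player $\nu$. The sectors have at least five boundary rays, so this player owns at least five indices of $J$. Hence $\rho_\nu\ge3$, and by hypothesis $\kappa_\nu\le1$.

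There is therefore a nonzero $\xi\in\ker B_J$ with $A^T\xi=0$. For this $\xi$, we have $\xi^Tu=\xi^Tq$ whenever $(v,u)=\Psi(h,q)$. The preimage under $\psi$ of the line $\xi^Tu=0$ thus consists of two rays. A map winding at least twice would give at least four, a contradiction.

We have shown that $\Psi$ is a local homeomorphism outside a finite union $E$ of subspaces of codimension at least three. Both $\Psi(E)$ and $\Psi^{-1}(\Psi(E))$ are polyhedral sets of codimension at least three. So $Y=\mathbb R^d\setminus\Psi(E)$ is simply connected, and $\Psi^{-1}(Y)$ is connected. The proper local homeomorphism $\Psi^{-1}(Y)\to Y$ is a covering, and therefore has one sheet. By Lemma 2.2, $\Psi$ is injective. $\square$

### 3.2 Games with critical players

We use the following consequence of McMullen's upper bound theorem [17]: a polytope of dimension $a$ with at most $\ell$ facets has at most $2\binom{\ell}{\lfloor a/2\rfloor}$ vertices.

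**Theorem 3.1.** *Assume (A), and let $S$ have the Aubin property at $0$ for $0$. Let $\rho$ be the sum of $\rho_\nu$ over the critical players, and let $\ell$ be the number of their constraints.*

(a) *If no player is critical, then $\mu=1$.*

(b) *Otherwise, $\mu\le2^{\rho+1}\binom{\ell}{\lfloor(\rho-1)/2\rfloor}$.*

(c) *If $\rho=3$, then $\mu\le\lfloor(\ell-1)/2\rfloor$.*

**Proof.** Part (a) follows from Theorem 2.1 and Proposition 3.1. For (b) and (c), we count the points of $L(p)$ at a specially chosen generic $p$.

Let $Q$ index the constraints of the critical players, with $1\in Q$, and let $R$ index the others. Choose $I_0\in\mathcal I$ with $\operatorname{range}B_{I_0}=\operatorname{range}B$. Put $I_Q=I_0\cap Q$ and $I_R=I_0\cap R$, so that $|I_Q|=\rho$.

*Step 1: freezing the other players.* Let $v^0$ be the sum of the columns of $B_{I_R}$. Let $u^0$ be the indicator vector of $R\setminus I_R$, and put $p^0=(v^0,u^0)$. Then $0\in L(p^0)$.

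Let $h\in L(p^0)$ come from a cell $I$. The subgame $R\cup(I\cap Q)$ has no critical player, because the columns of $B_{I\cap Q}$ are independent. Its linearized system is solved by $h$. It is also solved by $0$, through the cell $I_R\cup(I\cap Q)$; this set belongs to $\mathcal I$ because $B$ is block diagonal. Proposition 3.1 gives $h=0$.

Thus $p^0$ has the single preimage $z^0=\chi(0,v^0,u^0)$. If a cell $I$ contains $z^0$, then $u^0_I=0$ and $v^0\in\operatorname{range}B_I$, which forces $I\cap R=I_R$. By Lemma 2.2(a), this equality holds for every cell containing a preimage of a point $p$ near $p^0$.

*Step 2: a polyhedron containing all solutions.* By Step 1 and (C2), for $p$ near $p^0$ the set $L(p)$ lies in
$$
W(p)=\{h:v-G(y^{I_0})h\in\operatorname{range}B,\ \ A_{I_R}h=u_{I_R}\}.
$$
Since $M_{I_0}$ is nonsingular, $A_{I_Q}$ maps $W(p)$ bijectively onto $\mathbb R^\rho$. Let $h_0(p)\in W(p)$ be the point mapped to zero, and put $\omega(p)=u_Q-A_Qh_0(p)$. Then $\omega$ is a linear surjection with $\omega(p^0)=0$, and
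$$
L(p)-h_0(p)\subset P:=\{h\in W(0):A_Qh\le\omega(p)\}.
$$
The polyhedron $P$ is nonempty and contains no line.

*Step 3: choice of $p$.* Take a generic $p$ near $p^0$ for which the direction of $\omega(p)$ is very close to $-e_1$. By genericity, $L(p)$ has $\mu$ points, coming from the interiors of $\mu$ different cells. Also, exactly $\rho$ inequalities are active at each vertex of $P$.

Inequality $1$ is active at every vertex. Otherwise the vertex would solve a nonsingular system whose right-hand side is negligible compared with $|\omega_1|$, and it would violate inequality $1$.

All vertices therefore lie in a face of dimension at most $\rho-1$, defined within a hyperplane by $\ell-1$ inequalities. One more inequality makes this face bounded without removing a vertex. Hence $P$ has at most $2\binom{\ell}{\lfloor(\rho-1)/2\rfloor}$ vertices.

The $\mu$ solutions have different active sets $I\cap Q$. Each of these is contained in the active set of a vertex of $P$, which has $2^\rho$ subsets. This proves (b).

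*Step 4: rank three.* Let $\rho=3$. Assign to each solution a vertex whose active set $\{1,i,j\}$ contains $I\cap Q$. Two different solutions, with cells $I$ and $I'$, both solve the linearized system of the subgame $I\cup I'$. By Proposition 3.1, this subgame has a critical player, so $|(I\cup I')\cap Q|\ge5$. The assigned pairs $\{i,j\}$ are therefore pairwise disjoint subsets of $Q\setminus\{1\}$. This proves (c). $\square$

## 4 Linearly constrained two-player games

Fix integers $r\ge1$ and $m\ge2r+1$. For $j=1,\ldots,m$, define vectors in $\mathbb R^{2r+1}$ by
$$
a_j=(1,j,j^2,\ldots,j^{2r}),\qquad b_j=\big(1,(-1)^j,(-1)^jj,\ldots,(-1)^jj^{2r-1}\big).
$$
Write $a_j-b_j=(0,w_j)$, and let $\Pi:\mathbb R^{2r+1}\to\mathbb R^{2r}$ delete the first coordinate. Let $a_I$ and $b_I$ be the matrices with columns indexed by $I$ in increasing order.

Call $I=\{j_0<\cdots<j_{2r}\}$ *alternating* if consecutive elements have opposite parity.

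**Lemma 4.1.** *For all $v$ sufficiently close to $0$, we have $e_1+v\in\operatorname{cone}b_J$ if and only if $J$ contains an alternating set. For every alternating $I$, we have $\det a_I>0$ and $(-1)^r\det b_I>0$.*

**Proof.** The equation $\sum_jy_jb_j=e_1$ says that
$$
\sum_jy_j=1,\qquad\sum_j(-1)^jy_j\,j^l=0\quad(0\le l<2r).
$$
By the Vandermonde determinant, a nonzero solution of the last $2r$ equations has at least $2r+1$ nonzero entries. On a support $j_0<\cdots<j_{2r}$, the solutions are the multiples of
$$
y_{j_i}=(-1)^{j_i}\prod_{l\ne i}(j_i-j_l)^{-1}.
$$
These numbers have one sign exactly when the support is alternating.

Expand $\det b_I$ along its first row. For alternating $I$, the $i$th term is a positive Vandermonde determinant multiplied by
$$
(-1)^i\prod_{l\ne i}(-1)^{j_l}=(-1)^r .
$$
The determinant $\det a_I$ is itself a positive Vandermonde determinant.

So $e_1$ is interior to $\operatorname{cone}b_I$ for each alternating $I$. If $J$ contains no alternating set, Carathéodory's theorem shows that $e_1$ lies outside the closed cone $\operatorname{cone}b_J$. Both facts persist for $e_1+v$. $\square$

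Consider the following game, with $x^1\in\mathbb R^{2r+1}$ and $x^2\in\mathbb R^{2r}$:
$$
\begin{aligned}
&\text{Player 1:}&&\min_{x^1}\ -\langle e_1+v^1,x^1\rangle\quad\text{s.t.}\quad\langle b_j,x^1\rangle+\langle w_j,x^2\rangle\le u_j,\quad j=1,\ldots,m,\\
&\text{Player 2:}&&\min_{x^2}\ \tfrac12\|x^2-\Pi x^1\|^2-\langle v^2,x^2\rangle .
\end{aligned}\tag{4.1}
$$
Both problems are convex. Player 1 can satisfy all constraints strictly by decreasing its first coordinate. Thus (A) holds, and $S(p)$ is exactly the set of generalized Nash equilibria.

**Theorem 4.1.** *For the game (4.1), $S(0)=\{0\}$. There is $\delta>0$ such that, on $\{p:\|v^1\|<\delta\}$, the mapping $S$ is nonempty-valued and Lipschitz in the Hausdorff metric. Outside finitely many hyperplanes in this set, the game has exactly*
$$
\mu=\binom{\lfloor(m-1)/2\rfloor}{r}
$$
*equilibria, and nowhere in this set does it have more.*

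**Proof.** By Lemma 4.1 and its proof, $\mathcal I$ consists of the alternating sets. For small $v^1$, a point $x$ is an equilibrium exactly when:

- $x^2=\Pi x^1+v^2$;
- $x$ is feasible;
- its active set contains an alternating set.

These conditions also describe $L(p)$, since $C_I=\mathbb R^{2r+1}\times\{0\}$ for all $I\in\mathcal I$. So $S(p)=L(p)$ for small $v^1$.

The matrix $G$ is constant, so (C2) holds. Eliminating $x^2$ gives
$$
\det M_I=\det\begin{pmatrix}0&b_I\\-a_I^T&0\end{pmatrix}=\det b_I\,\det a_I .
$$
This has sign $(-1)^r$ for every $I\in\mathcal I$, so (C1) holds. Lemma 2.2, Proposition 2.2 and Theorem 2.1 now give all the assertions except the value of $\mu$.

To compute it, take $v=0$ and $u_j=j^{2r+1}$. Regard $x^1$ as the coefficient vector of a polynomial $\phi$ of degree at most $2r$. With $x^2=\Pi x^1$, the slack of constraint $j$ is $j^{2r+1}-\phi(j)$. If the constraints in $I=\{j_0<\cdots<j_{2r}\}$ are active, then
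$$
t^{2r+1}-\phi(t)=\prod_{i\in I}(t-i).
$$
All other slacks are nonzero, so every solution is interior to its cell.

The point is feasible exactly when each $j\notin I$ is exceeded by an even number of elements of $I$. This is Gale's evenness condition [7]. It means that $j_0=1$ and $j_{2l}=j_{2l-1}+1$ for $l=1,\ldots,r$. Such a set is alternating exactly when
$$
I=\{1\}\cup\{2i_1,2i_1+1\}\cup\cdots\cup\{2i_r,2i_r+1\},\qquad1\le i_1<\cdots<i_r\le\lfloor(m-1)/2\rfloor .
$$
Counting these sets gives the formula. $\square$

For example, let $r=1$, $m=5$, $v=0$ and $u=t(1,8,27,64,125)$ with $t>0$. The two equilibria are
$$
x^1=t(6,-11,6)\qquad\text{and}\qquad x^1=t(20,-29,10),
$$
each with $x^2=\Pi x^1$. Their multipliers are $\frac14(1,2,1,0,0)$ and $\frac18(1,0,0,4,3)$. By Theorem 2.1, this Lipschitz equilibrium mapping has no continuous selection on any neighborhood of $0$.

**Remark 4.1.** By Lemma 4.1, adding to $\theta_1$ a $C^2$ function with zero gradient at the origin leaves $S$ locally unchanged. The two players may therefore be given the same strongly convex cost
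$$
\tfrac12\|x^1-e_1\|^2+\tfrac12\|x^2-\Pi x^1\|^2 .
$$
For $m>2r+1$, the polytope $\Lambda$ has more than one point. Then $S_{\rm Lag}$ is not isolated calm, and by [5] it lacks the Aubin property. So the criteria of [23] do not detect the stability of these equilibria.

Combining the two sides gives the main result.

**Theorem 4.2.** *The relations (1.2) hold for all $\ell\ge\rho\ge3$. In particular, $M(\rho,\ell)=\Theta\big(\ell^{\lfloor(\rho-1)/2\rfloor}\big)$ for each fixed $\rho\geq3$.*

**Proof.** The upper bounds are those of Theorem 3.1, and they are nondecreasing in $\rho$ and $\ell$ in this range. For the lower bound, apply Theorem 4.1 with $r=\lfloor(\rho-1)/2\rfloor$ and $m=\ell$. $\square$

The bounds can also be expressed through the total number of variables.

**Corollary 4.1.** *Consider games with $n$ variables and at most $m$ active constraints that satisfy (A), and for which $S$ has the Aubin property at $0$ for $0$. Their largest multiplicity is:*

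(a) *$1$, if $n\le4$ or $m\le4$;*

(b) *$\lfloor(m-1)/2\rfloor$, if $n=5$ and $m\ge3$;*

(c) *$\Theta(m^{n/2-1})$, for each fixed $n\ge6$ with $n\equiv2\pmod4$.*

**Proof.** A critical player has at least five constraints. It also has $n_\nu\ge3$ and $n-n_\nu\ge\kappa_\nu\ge2$. This proves (a). For $n=5$ there is at most one critical player, and its rank is three. So (b) follows from Theorems 3.1(c) and 4.1.

The upper bound in (c) follows from $\rho\le n$. For the lower bound, let $n=4r+2$ and $m'=\lfloor m/2\rfloor$. Give each of two players $2r+1$ variables, the cost $-\langle e_1,x^\nu\rangle$, and the constraints
$$
\varepsilon\langle b_j,x^\nu\rangle+\langle a_j,x^{3-\nu}\rangle\le u^\nu_j,\qquad j=1,\ldots,m'.
$$
As before, $S=L$ for small $v$, and $\mathcal I$ consists of the pairs $I=(I_1,I_2)$ of alternating sets. Here $G=0$, so $\det M_I=\det B_I\det A_I$. The first factor is positive. The second tends to $-\det a_{I_1}\det a_{I_2}<0$ as $\varepsilon\downarrow0$. So (C1) holds for small $\varepsilon>0$, and $S$ has the Aubin property.

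Take $u^\nu_j=j^{2r+1}$. At $\varepsilon=0$, the solution of $A_Ix=u_I$ has nonzero slacks outside $I$, and their signs persist for small $\varepsilon$. The count in Theorem 4.1 therefore gives
$$
\mu=\binom{\lfloor(m'-1)/2\rfloor}{r}^2 ,
$$
which has order $m^{2r}=m^{n/2-1}$. $\square$

By Theorem 3.1(a), a stable equilibrium cannot split if all $\kappa_\nu\le1$. A coupling of rank two already allows exponentially many equilibria.

**Corollary 4.2.** *For every $k\ge1$, there is a convex two-player game satisfying (A), with $5k$ linear constraints, for which $S$ has the Aubin property at $0$ for $0$ and $\mu=2^k$. Its second player has two variables and no constraints.*

**Proof.** Use $b_j$, $w_j$ and $\Pi$ for $r=1$ and $m=5$, and let $S_0$ be the equilibrium mapping of (4.1) in that case. Player 1 chooses $\xi^1,\ldots,\xi^k\in\mathbb R^3$, and player 2 chooses $z^0\in\mathbb R^2$. Put $z^l=z^{l-1}-\Pi\xi^l$. The costs are
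$$
\theta_1=-\sum_{l=1}^k\varepsilon^l\langle e_1,\xi^l\rangle,\qquad\theta_2=\tfrac12\|z^k\|^2 .
$$
Player 1 has the constraints $\langle b_j,\xi^l\rangle+\langle w_j,z^{l-1}\rangle\le u_{lj}$. These can be satisfied strictly by decreasing the first coordinates.

The optimality condition of player 2 is $z^k=v^2$. Stationarity of player 1 in $\xi^l$ reads
$$
\sum_jy_{lj}b_j=\varepsilon^le_1+v^{1,l}+\Pi^T\sum_{l'>l}\sum_jy_{l'j}w_j .
$$
Its first coordinate gives $\sum_jy_{lj}=\varepsilon^l+v^{1,l}_1$. For small $v^1$, the right-hand side is therefore $\varepsilon^l(e_1+O(\varepsilon))$. By Lemma 4.1 and backward induction on $l$, for small $\varepsilon$, multipliers exist exactly when the active set of every block contains an alternating set.

The equilibria are thus obtained from $z^k=v^2$ by the recursion
$$
(\xi^l,z^{l-1})\in S_0\big((0,z^l),(u_{lj})_j\big),\qquad l=k,\ldots,1 .
$$
This is a composition of Lipschitz mappings, and it takes the value $\{0\}$ at the origin. Each step has at most two values, and exactly two for generic $u$. Hence $\mu=2^k$. $\square$

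## 5 Conclusions

For GNEPs with $C^2$ inequality constraints satisfying MFCQ, the Aubin property of the equilibrium mapping gives isolated calmness and finite multiplicity. Unlike the Aubin property of $S_{\rm Lag}$, it need not give uniqueness or a continuous selection. Only critical players contribute to the bound on the multiplicity. We found the exact order of the largest multiplicity for every fixed total rank of these players, and its exact value for rank three.

Three questions remain open here. First, the constants in (1.2) do not match for $\rho\ge4$. Second, we have the sharp order in terms of the total dimension $n$ only for $n\le5$ and $n\equiv2\pmod4$. Third, with the dimension unrestricted, the best choice of $r$ in Theorem 4.1 gives multiplicity of order $2^{m/2}/\sqrt m$, while counting cells gives $\mu\le2^m$. We do not know the true exponential rate.
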